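# Stochastic Self-Scheduling Unit Commitment with Equal Ramp Rates: A Two-Scenario Dichotomy and the Convex Hull on All Three-Period Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the schedules of one generator on a scenario tree, in the space of generation, on/off and start-up variables. The ramp-up and ramp-down rates are equal, and no ramp limit applies at start-up or shut-down. Pan and Guan described this hull for two-period trees and for three-period trees that branch only in the last period. Each of their inequalities involves at most two scenarios. We determine exactly when that property extends to all trees. Let $\rho$ be the ratio of the output range to the ramp rate, and let $L$ be the minimum-up time. If $\rho\le1$, or $\rho\le2$ and $L\le3$, or $\rho=3$ and $L=1$, we give an explicit two-scenario description for every tree, horizon and minimum-down time. For every other generator, the number of scenarios needed in one inequality is unbounded, even on trees with at most two children per node. We also give an explicit description, with linear-time separation, for every generator on every three-period tree. When $L\ge2$ or $\rho\le4$, its inequalities involve at most six scenarios. For every $\rho>4$, some three-period tree requires six.

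*Key words:* stochastic integer programming; convex hull; ramping; self-scheduling unit commitment

## 1 Introduction

A producer that self-schedules in a real-time electricity market chooses its commitment and output while prices are being revealed. A scenario tree turns this problem into a mixed-integer linear program. The same single-generator set appears once per unit in multistage stochastic unit commitment, so its convex hull supplies the strongest single-unit cuts for both problems. Ramping makes this hull difficult, because outputs in different scenarios are linked through their common ancestors.

Without ramping, the turn on/off inequalities of Rajan and Takriti [12] describe the commitment polytope. Jiang, Guan and Watson [5] extended this result to trees. For deterministic ramping, two- and three-period hulls appear in [2, 3, 9, 13]. Pan and Guan [10] treat arbitrary deterministic horizons for one-sided ramping and for two special ramp rates, with start-up limits. Exact formulations with additional variables are known for deterministic horizons [4, 6] and for trees [4].

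The closest work is that of Pan and Guan [8]. They obtain the hull in the original variables for two-period trees and for three-period trees with a single second-period node, and they observe that no inequality needs three scenarios. For general three-period trees and longer horizons, they give families of facets but no complete description. Their later study of a two-settlement model [11] gives further valid inequalities and hulls for special cases. To our knowledge, neither a complete description for general three-period trees nor a classification of the generators with two-scenario descriptions has been given.

In this paper, we settle both questions for the multi-period model of [8], which has equal ramp rates and no start-up or shut-down ramp limits. With $\rho$ and $L$ as above, our contributions are as follows.

1. We describe the hull explicitly on every three-period tree (Theorem 1 for $\rho>2$, and Section 4.1 for $\rho\le2$). If $L\ge2$ or $\rho\le4$, six scenarios per inequality suffice. Six can be necessary whenever $\rho>4$.
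2. We describe the hull on every tree when $\rho\le2$ and $L\le3$ (Theorem 2), and when $\rho=3$ and $L=1$ (Theorem 3). Two scenarios per inequality suffice.
3. We prove that these cases and the case $\rho\le1$ are the only ones in which any bound on the number of scenarios holds over all trees (Theorem 4).

Two of our tools are established ones. Representing a fractional schedule by distributions over states underlies dynamic programming formulations [4, 7]. Variables that record levels and satisfy difference constraints are used for other mixed-integer sets in [1].

Section 2 states the model and two lemmas. Section 3 treats three periods, Section 4 treats arbitrary horizons, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Notation and Formulation

Let $\mathcal T=(\mathcal V,\mathcal E)$ be a tree with root $0$ and all leaves in period $T$. Node $i$ has period $t(i)$ and, if $i\ne0$, parent $i^-$. A *scenario* is a root-to-leaf path. Let $W_r(i)$ be the set of non-root nodes among $i$ and its $r-1$ nearest ancestors, with $W_0(i)=\emptyset$.

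The generator has output limits $\underline C<\overline C$, ramp rate $V>0$, and minimum-up and minimum-down times $L$ and $\ell$. At node $i$, its output is $x_i$, its status is $y_i$, and its start-up indicator is $u_i$. The shut-down indicator is $v_i=y_{i^-}-y_i+u_i$. We set $u_0=v_0=0$, and replace $x_i$ by the *level* $w_i$:
$$w_i=\frac{x_i-\underline Cy_i}{V},\qquad \rho=\frac{\overline C-\underline C}{V}.$$
Let $Q_0$ be the polytope defined by the following constraints for all $i\in\mathcal V$:
$$u_i\ge0,\qquad v_i\ge0,\qquad \sum_{a\in W_L(i)}u_a\le y_i,\qquad \sum_{a\in W_\ell(i)}v_a\le1-y_i, \tag{1a}$$
$$0\le w_i\le\rho y_i. \tag{1b}$$
The feasible set of [8], with equal ramp rates, is
$$P=\{(w,y,u)\in Q_0:\ y,u\text{ binary},\ |w_i-w_{i^-}|\le1\text{ whenever }y_i=y_{i^-}=1\}.$$

We write
$$z_i=y_i-u_i,\qquad f_i=y_i-\sum_{a\in W_{L-1}(i)}u_a,\qquad \bar w_i=\rho y_i-w_i .$$
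For a child $j$ of $i$, we have $z_j=y_i-v_j$, and (1a) gives $v_j\le f_i$. The *mirror* map $w\mapsto\bar w$ is a symmetry of $P$.

An inequality *involves at most $N$ scenarios* if the nodes of its variables can be covered by $N$ scenarios. Let $\operatorname{sc}(\mathcal T)$ be the least $N$ such that $\operatorname{conv}(P)$ has a finite linear description by such inequalities.

Our first lemma certifies membership in the hull. Fix a point of $Q_0$. A *profile* at node $i$ is a finitely supported measure on pairs (age, level) in $\{1,\dots,L\}\times[0,\rho]$, with total mass $y_i$ and first moment of the level equal to $w_i$. At the root, all mass has age $L$. A profile at $j$ *follows* a profile at $j^-$ if it arises from these operations, in which mass may be split:

- Delete mass $v_j$ of age $L$.
- Increase every remaining age by one, up to $L$, and move each level by at most $1$.
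- Add mass $u_j$ of age $1$ at arbitrary levels.

**Lemma 1** *A point of $Q_0$ lies in $\operatorname{conv}(P)$ if it has profiles that follow one another along every edge.*

*Proof:* See Appendix A.1. ∎

Our second lemma gives lower bounds on $\operatorname{sc}(\mathcal T)$. Consider a nonempty face of $\operatorname{conv}(P)$ defined by equations in $(y,u)$. On this face, maximize $\sum_ic_iw_i$ plus an affine function of $(y,u)$. Suppose that some maximizer in $P$ has a connected set $Z$ of online nodes with the following properties:

- We have $0<w_i<\rho$ on $Z$.
- The ramp constraint is slack on every edge from $Z$ to an online node outside $Z$.
- The set $Z$ is partitioned into connected sets $B$ with $c(B):=\sum_{i\in B}c_i=0$.

We call each such set $B$ a *block*. Different blocks may come from different maximizers.

**Lemma 2** *If $c_i\ne0$, every finite linear description of $\operatorname{conv}(P)$ contains an inequality whose $w$-coefficients $c'$ satisfy $c'_i\ne0$ and $c'(B)=0$ for every block $B$.*

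*Proof:* See Appendix A.2. ∎

## 3 Strengthening the Formulation on General Three-period Trees

Throughout this section, $T=3$ and $\rho>2$. The letter $j$ denotes a child of the root, and $k,k'$ denote distinct children of $j$. Put $n_j=u_j$ if $L=1$ and $n_j=0$ otherwise, and define
$$\lambda_j=u_j-n_j,\qquad r_k=f_j-v_k .$$
Then $f_j=y_j-\lambda_j=z_j+n_j$ and $y_k=u_k+\lambda_j+r_k$.

### 3.1 Cycle Inequalities

For a mixture of schedules, let $F(t)$ be the probability that the root level exceeds $t$. Each row of Table 1 leads to two conditions on $F$:
$$\alpha\le\int_0^{\rho-h}\min\{\zeta,\ n+F(t)\}\,dt, \tag{2}$$
$$\bar\alpha\le\int_h^{\rho}\min\{\zeta,\ n+y_0-F(t)\}\,dt. \tag{3}$$
Here $\bar\alpha$ is $\alpha$ with $w$ replaced by $\bar w$. We take $n=0$ in row R0 and $n=n_j$ in the other rows.

Table 1: Rows for the root and for branch $j$

| Row | $h$ | $\alpha$ | $\zeta$ |
|---|---|---|---|
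| R0 | 0 | $w_0$ | $y_0$ |
| R1 | 1 | $w_j-y_j-(\rho-1)\lambda_j$ | $f_j$ |
| R2 | 1 | $w_j-w_k-y_j$ | $v_k$ |
| R3 | 2 | $w_k-2y_k-(\rho-2)(u_k+\lambda_j)$ | $r_k$ |
| R4 | 2 | $w_k-w_{k'}-2y_k-(\rho-2)u_k$ | $r_k$ or $v_{k'}$ (two rows) |

We linearize these conditions in a digraph on the set
$$K=\{0,\ 1,\ 2,\ \rho-2,\ \rho-1,\ \rho\}.$$
Loops and parallel arcs are allowed. An arc $e$ has a *length* $\operatorname{len}(e)$, which is a linear form in $(w,y,u)$, and a numerical *charge* $\kappa(e)$. It stands for the constraint
$$G(\text{head of }e)-G(\text{tail of }e)\le\operatorname{len}(e)+\kappa(e)\varphi \tag{4}$$
on unknowns $G:K\to\mathbb R$ and $\varphi\in\mathbb R$. Each row gives two kinds of arcs, all of charge zero:

- a *forward* arc $\rho-h\to a$ of length $a\zeta+(\rho-h-a)n-\alpha$, for each $a\in K$ with $a\le\rho-h$;
- a *mirror* arc $h\to b$ of length $(\rho-b)\zeta+(b-h)(n+y_0)-\bar\alpha$, for each $b\in K$ with $b\ge h$.

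For $G(t)=\int_0^tF$, conditions (2) and (3) imply (4) on these arcs. The converse holds if $F$ is a nonincreasing step function with jumps only in $K$. Indeed, the minimum in each integrand then switches at most once, at a point of $K$.

Further arcs are needed only when $L=1$ and $\rho>4$. In that case, put $m=\rho-4$ and add the following:

- Arcs $2\to\rho-2$ and $\rho-2\to2$ of length $0$, with charges $m$ and $-m$ respectively. They force $\varphi=(G(\rho-2)-G(2))/m$.
- For each forward arc $e:\rho-1\to\rho-2$ and mirror arc $e':2\to\rho-2$ of the same branch $j$, a *compound* arc $\rho-1\to\rho-2$ of charge $-1$.
- For each mirror arc $e:1\to2$ and forward arc $e':\rho-2\to2$ of the same branch $j$, a *compound* arc $1\to2$ of charge $+1$.

Both kinds of compound arc have length $\operatorname{len}(e)+\operatorname{len}(e')/m-u_j$.

Lengths and charges add along cycles. Let $Q_3$ be the set of points of $Q_0$ that satisfy the following inequalities, where $C$ and $C'$ range over simple directed cycles, including loops:
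$$\operatorname{len}(C)\ge0\qquad\text{if }\kappa(C)=0, \tag{5a}$$
$$|\kappa(C')|\operatorname{len}(C)+\kappa(C)\operatorname{len}(C')\ge0\qquad\text{if }\kappa(C)>0>\kappa(C'), \tag{5b}$$
$$\operatorname{len}(e)\ge0\qquad\text{for every compound arc }e. \tag{5c}$$
Only (5a) occurs when $L\ge2$ or $\rho\le4$.

For fixed $\varphi$, system (4) is solvable exactly when $\operatorname{len}(C)+\kappa(C)\varphi\ge0$ for every simple cycle $C$. Eliminating $\varphi$ shows that (4) is solvable exactly when (5a) and (5b) hold.

**Proposition 1** *Inequalities (5a)–(5c) are valid for $P$.*

*Proof:* See Appendix B.1. ∎

### 3.2 The Convex Hull

The main step is that the arcs of one branch capture everything that this branch requires of the root.

**Lemma 3** *Fix a point of $Q_0$ and a root profile $\mu$ with levels in $K$. Let $F(t)$ be its mass above level $t$, and let $G(t)=\int_0^tF$. Suppose that (4) holds for all arcs of branch $j$, with $\varphi=(G(\rho-2)-G(2))/m$ if there are compound arcs. Then $j$ has a profile that follows $\mu$, and each child of $j$ has a profile that follows this one.*

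*Proof:* See Appendix B.2. ∎

**Theorem 1** *For every three-period tree, every $\rho>2$ and all $L,\ell$, we have $\operatorname{conv}(P)=Q_3$. Inequalities (5) can be separated in $O(|\mathcal V|)$ arithmetic operations. Each involves at most six scenarios if $L\ge2$ or $\rho\le4$, and at most twenty otherwise.*

*Proof:* Proposition 1 gives one inclusion. For the other, take a point of $Q_3$, so that (4) is solvable. With $G(0)=0$, the arcs of R0 say that
$$G(a)\le w_0,\qquad G(a)\le G(\rho)+ay_0-w_0\qquad(a\in K).$$
In particular, $G(\rho)=w_0$. Choose a solution with $G(0)=0$ that maximizes $\sum_{a\in K}G(a)$, and interpolate it linearly.

We claim that $G$ is concave. Otherwise, its slope strictly increases at some interior point $a\in K$. We show that $G(a)$ can then be raised.

Consider a forward arc with head $a$ and tail $s>a$. The forward arcs of its row bound the function $a'\mapsto G(a')-a'(\zeta-n)$ by one constant on $K\cap[0,s]$. This function is strictly larger at one of the two neighbors of $a$ than at $a$. Hence the arc is slack. The same argument applies to mirror arcs with head $a$ and tail less than $a$. No other forward or mirror arc prevents an increase of $G(a)$.

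After substituting for $\varphi$, a compound arc bounds the drop in slope at $2$ or at $\rho-2$ by its length. This length is nonnegative by (5c). Raising $G(a)$ increases only the drop at $a$, which is currently negative. Thus a small increase is feasible, contrary to maximality.

The slope $F$ of $G$ is therefore nonincreasing, and the constraints of R0 give $0\le F\le y_0$. It is the tail function of a root profile with levels in $K$. Lemmas 3 and 1 now place the point in $\operatorname{conv}(P)$.

A simple cycle leaves each point of $K$ at most once. Forward and mirror arcs with $h=0,1,2$ involve only the root, one scenario, and at most two scenarios, respectively. Each value of $h$ has two possible tails, which gives the bound six. A compound arc involves at most three scenarios. With compound arcs, a cycle thus involves at most ten scenarios and a pair of cycles at most twenty.

For separation, keep a shortest arc for each tail, head and charge, and check (5c) at the same time. An R4 length is a term in $k$ plus a term in $k'$. A compound length is a term in $e$ plus a term in $e'$. These minima can therefore be found in linear time, and the remaining graph has constant size. ∎

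**Example 1** *Let $L\ge2$. Form the cycle $\rho\to1\to2\to\rho$ from a forward arc of R0, a mirror arc of R2 for $k$, and a mirror arc of R3 for $k'$. It gives inequality (18) of [8]:*
$$w_0-w_j+w_k-w_{k'}\le\rho y_0-y_j+2y_k-(\rho-2)y_{k'}+(\rho-2)(u_j+u_k+u_{k'}).$$

**Example 2** *Let $L=1$ and $\rho=5$, with scenarios $(0,1,3)$ and $(0,2,4)$. Take the compound arc $4\to3$ made from R2 and R3 in branch $1$. Complete the cycles $4\to3\to0\to4$ and $2\to3\to2$ with forward arcs of R3 in branch $2$, a mirror arc of R0, and the arc $2\to3$ of length zero. Then (5b) reads*
$$w_1-w_0+2(w_4-w_3)\le y_0+u_1+4(u_2+v_3+u_4)+6y_4 .$$

**Proposition 2** *For every $\rho>4$ and all $L,\ell$, some three-period tree has $\operatorname{sc}(\mathcal T)=6$.*

*Proof:* See Appendix B.3. ∎

## 4 Strengthening the Formulation on Multi-period Trees

We now allow any tree and any horizon. If $\rho\le1$, then $\operatorname{conv}(P)=Q_0$. This follows from Lemma 1, with all mass at $i$ placed at level $w_i/y_i$, because every move is allowed.

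### 4.1 Hourly Commitment Interval Case

Let $1<\rho\le2$, which lies in the hourly range of [8], and let $L\le3$. For each $\sigma\in\{0,1\}$, define
$$e_i=\begin{cases}(w_i-y_i)/(\rho-1),& t(i)+\sigma\text{ even},\\ (\bar w_i-y_i)/(\rho-1),& t(i)+\sigma\text{ odd}.\end{cases}$$
For a downward path $\pi=(i_0,\dots,i_k)$, put
$$b(\pi)=\sum_{r=0}^ke_{i_r}-\sum_{r=1}^kz_{i_r}-u_{i_k}.$$
Call $\pi$ *long* if $k\ge1$. When $L=1$, we admit only paths with $k=0$.

The first family of inequalities is
$$e_i+b(\pi)\le y_i, \tag{6}$$
where $\pi$ starts at a child of $i$. When $L=3$, we also use
$$b(\pi)+b(\pi')\le z_i, \tag{7}$$
where $\pi$ is a long path starting at $i$, and $\pi'$ is a long path starting at a child of $i$ that is not on $\pi$.

**Theorem 2** *Let $1<\rho\le2$ and $L\le3$. For every tree and every $\ell$, $\operatorname{conv}(P)$ is described by (1), by (6) for both values of $\sigma$, and, if $L=3$, by (7) for both values of $\sigma$.*

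*Proof:* See Appendix C.1. ∎

**Remark 1** *There are $O(|\mathcal V|^2)$ inequalities. They can be separated in linear time by computing the largest $b(\pi)$ from the leaves upward, keeping the two best children of each node. When $T=3$, all values $L\ge2$ give the same set $P$. Hence Theorems 1 and 2 and the case $\rho\le1$ cover every generator on every three-period tree.*

### 4.2 An Exceptional Short Commitment Interval Case

Let $\rho=3$ and $L=1$. For adjacent nodes $i$ and $j$, put $d_{ij}=v_j$ if $j$ is a child of $i$, and $d_{ij}=u_i$ if $j$ is the parent of $i$. Assign lower and upper forms to nodes and edges as follows.

| $S$ | Choices for $\operatorname{lo}(S)$ | Choices for $\operatorname{up}(S)$ |
|---|---|---|
| $\{i\}$ | $0$, $\ w_i-2y_i$ | $y_i$, $\ w_i$ |
| $\{i,j\}$ | $w_i-y_i-d_{ij}$, $\ w_j-y_j-d_{ji}$ | $w_i+d_{ji}$, $\ w_j+d_{ij}$ |

Let $(i_1,\dots,i_k)$, with $k\ge1$, be any path of the undirected tree. Put $S_0=\{i_1\}$, $S_k=\{i_k\}$, and $S_r=\{i_r,i_{r+1}\}$ for $0<r<k$. For all such paths and all choices of forms, consider
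$$\sum_{r\text{ even}}\operatorname{lo}(S_r)\le\sum_{r\text{ odd}}\operatorname{up}(S_r),\qquad \sum_{r\text{ odd}}\operatorname{lo}(S_r)\le\sum_{r\text{ even}}\operatorname{up}(S_r), \tag{8a}$$
$$\operatorname{lo}(S)\le\operatorname{up}(S)\qquad\text{for every edge }S. \tag{8b}$$

**Theorem 3** *Let $\rho=3$ and $L=1$. For every tree and every $\ell$, $\operatorname{conv}(P)$ is described by (1) and (8).*

*Proof:* See Appendix C.2. ∎

### 4.3 All Other Generators

**Proposition 3** *Suppose that one of the following holds:*

*(a) $\rho>2$ and $L\ge2$;*

*(b) $\rho>2$, $\rho\ne3$ and $L=1$;*

*(c) $\rho>1$ and $L\ge4$.*

*Then, for every $\ell$ and every $N$, some tree with at most two children per node has $\operatorname{sc}(\mathcal T)\ge N$.*

*Proof:* See Appendix C.3. ∎

**Theorem 4** *For a fixed generator in the model of Section 2, the following statements are equivalent:*

*(i) $\operatorname{sc}(\mathcal T)$ is bounded over all trees.*

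*(ii) $\operatorname{sc}(\mathcal T)\le2$ for every tree.*

*(iii) Either $\rho\le1$, or $\rho\le2$ and $L\le3$, or $\rho=3$ and $L=1$.*

*Proof:* Each inequality in (1) and (6)–(8) is supported on a path of the tree, and a path lies in two scenarios. Theorems 2 and 3 and the case $\rho\le1$ therefore show that (iii) implies (ii). Clearly (ii) implies (i). If (iii) fails, one of the cases of Proposition 3 applies, so (i) fails. ∎

**Remark 2** *The minimum-down time plays no role in this classification. The dependence on the ramp rate is not monotone: for $L=1$, two scenarios suffice at $\rho=2$ and $\rho=3$, but no bound holds at any ratio strictly between them.*

## 5 Conclusions

For the multi-period model of [8], we described the convex hull on all three-period trees and identified exactly the generators for which two-scenario inequalities suffice on all trees. For those generators, the descriptions are explicit for every horizon. For all others, no fixed number of scenarios per cut yields the hull on every tree.

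Our descriptions may contain redundant inequalities, and we have not tested them computationally. The results do not cover start-up ramp limits, or the unequal ramp rates that [8] allows for two periods. For $T=3$, $L=1$ and $\rho>4$, we have shown only that the largest value of $\operatorname{sc}(\mathcal T)$ lies between six and twenty.

## Appendix A Preliminary Proofs

### A.1 Proof for Lemma 1

Give the offline mass $1-y_i$ ages in $\{1,\dots,\ell\}$. For $r<\ell$, age $r$ receives mass $v_a$ if $W_r(i)\setminus W_{r-1}(i)=\{a\}$, and no mass if this set is empty. The remainder has age $\ell$. For a child $j$ of $i$, the last inequality of (1a) at $j$ says that this remainder is at least $u_j$.

On edge $(i,j)$, draw the start-up mass $u_j$ from offline age $\ell$. Give the shut-down mass $v_j$ offline age $1$, and advance the other offline ages, up to $\ell$. Together with the online operations, this defines a joint distribution of the states at $i$ and $j$ with the prescribed marginals.

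Sample the root state, and then sample each child conditionally on its parent. Every outcome lies in $P$, and the expectation is the given point. ∎

### A.2 Proof for Lemma 2

By linear programming duality, $c$ is a nonnegative combination of the $w$-coefficient vectors of inequalities that are tight at all maximizers. The equations of the face contribute nothing, since they do not contain $w$. One of these inequalities has $c'_i\ne0$.

Take a block $B$ with its maximizer and its set $Z$. A small common shift of the levels on $Z$ gives another maximizer, so $c'(Z)=0$. Now delete an edge between $B$ and $Z\setminus B$, and let $Z'$ be the resulting component of $Z$ that does not contain $B$. A small shift of $Z'$ is feasible in at least one direction. It preserves the objective because $Z'$ is a union of parts of the partition. Thus $c'(Z')=0$. These sets $Z'$ partition $Z\setminus B$, so $c'(B)=0$. ∎

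## Appendix B Proofs for Three-period Trees

### B.1 Proof for Proposition 1

Take a point of $P$. For $t\ge0$, let $F_i(t)=1$ if $t<w_i$ and $F_i(t)=0$ otherwise, and put $F=F_0$. For every node $i\neq0$,
$$F_i(t+1)\le F_{i^-}(t)+u_i,\qquad F_{i^-}(t+1)\le F_i(t)+v_i .$$

Condition (2) is immediate for R0. For the other rows, we use
$$w_j\le y_j+\int_0^{\rho-1}F_j(t+1)\,dt,\qquad w_k\le2y_k+\int_0^{\rho-2}F_k(t+2)\,dt$$
and the following pointwise bounds:
$$\begin{aligned}
F_j(t+1)&\le\lambda_j+\min\{f_j,\ n_j+F(t)\},\\
F_j(t+1)-F_k(t)&\le\min\{v_k,\ n_j+F(t)\},\\
F_k(t+2)&\le u_k+\lambda_j+\min\{r_k,\ n_j+F(t)\},\\
F_k(t+2)-F_{k'}(t)&\le u_k+\min\{r_k,\ v_{k'},\ n_j+F(t)\}.
\end{aligned}$$
To check them, note that all right sides are nonnegative and that a shut-down at a child of $j$ forces $\lambda_j=0$. For instance, suppose that the last left side is $1$ and $u_k=0$. Then $F_j(t+1)=1$ and $v_{k'}=1$. Hence $\lambda_j=0$, $r_k=1$ and $n_j+F(t)\ge1$. The other three bounds follow in the same way.

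Integration gives (2), and mirror symmetry gives (3). So $G(t)=\min\{t,w_0\}$ satisfies (4) on all forward and mirror arcs.

Now let $L=1$ and $\rho>4$, and put $\varphi=(G(\rho-2)-G(2))/m$. By symmetry, it suffices to consider a compound arc of charge $-1$. If $u_j=0$, its constraint is that of $e$ plus $1/m$ times that of $e'$.

If $u_j=1$, then $y_0=0$ and $G=0$, so both lengths are nonnegative. We need $\operatorname{len}(e)+\operatorname{len}(e')/m\ge1$. The length of $e$ equals $\rho-w_j$, except in R2 with $v_k=0$, where it is $2-w_j+w_k\ge1$. The length of $e'$ equals $2\zeta+m-\bar\alpha$. If $\zeta=0$ or $y_k=0$, then $\bar\alpha\le0$. Otherwise $\bar\alpha\le\rho-w_k-2$, and so $\operatorname{len}(e')\ge w_k\ge w_j-1$. Therefore
$$\operatorname{len}(e)\ge\min\{1,\rho-w_j\},\qquad \operatorname{len}(e')\ge\min\{m,w_j-1\}.$$
If $w_j\le\rho-1$, the first bound suffices. Otherwise the second does.

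Thus (4) is solvable, which proves (5a) and (5b). Each compound length bounds a drop in the slope of the concave function $G$, which proves (5c). ∎

### B.2 Proof for Lemma 3

Write $f,n,\lambda$ for $f_j,n_j,\lambda_j$. By hypothesis, (2) and (3) hold for all rows of branch $j$.

Keep $y$, $u$ and $\mu$ fixed. Let $X$ be the set of first-moment vectors, at $j$ and its children, that can be obtained by the profile operations using levels in $(\mathbb Z\cup(\rho+\mathbb Z))\cap[0,\rho]$. This set is a polytope. It suffices to find, for each nonzero vector $c$, a point $w^*\in X$ with $c\cdot w\le c\cdot w^*$. By mirror symmetry, assume $c_j\ge0$.

*Step 1: Decompose the objective.* Place intervals consecutively on a half-line. The first has length $c_j$. The others have the positive lengths $c_k$, in nonincreasing order of $r_k$. On a second half-line, place intervals of length $|c_{k'}|$ for the negative coefficients, in nondecreasing order of $v_{k'}$.

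Superimpose the two half-lines and cut at all endpoints. This writes $c\cdot w$ as a positive combination of an ordered list of *terms* of the forms
$$w_j,\qquad w_j-w_{k'},\qquad w_k,\qquad w_k-w_{k'},\qquad -w_{k'} .$$
For a term $g$, let $a_g$ be $f$, $r_k$ or $0$ according as its positive part is $w_j$, $w_k$ or absent. Let $b_g=v_{k'}$ if it has negative part $-w_{k'}$, and $b_g=f$ otherwise. Along the list, $a_g$ is nonincreasing and $b_g$ is nondecreasing. Define
$$\theta=\max_g\min\{a_g,b_g\},\qquad \theta'=\max\{b_g:\ g\text{ contains }w_j\},$$
with $\theta'=0$ if no term contains $w_j$. The ordering gives $\theta'\le\theta$ and
$$\min\{a_g,b_g\}\le\theta\le\max\{a_g,b_g\}\qquad\text{for every }g. \tag{9}$$
It also gives $b_g\le\theta'$ if $g$ contains $w_j$, and $b_g\ge\theta'$ otherwise.

*Step 2: Split the start-ups.* For $\tau\in[0,n]$, the *$\tau$-version* of (2) replaces $n$ by $\tau$. The $\tau$-version of (3) replaces $n$ by $n-\tau$. Call (2) *relevant* if $\zeta\le\theta$. Call (3) *relevant* if $h=2$ and $\zeta\le f-\theta$. We claim that some $\tau$ satisfies all relevant $\tau$-versions.

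Let $F^+=F(2)$, and let $F^-$ be the left limit of $F$ at $\rho-1$. Let $\tau_1$ and $\tau_2$ be the points of $[0,n]$ nearest to $\theta-F^+$ and $\theta-F^-$, respectively.

If $\tau\ge\tau_2$, then either $\tau=n$ or $\tau+F(t)\ge\theta$ for all $t<\rho-1$. The relevant conditions (2) are then unchanged. If $\tau\le\tau_1$, then either $\tau=0$ or $n-\tau+y_0-F(t)\ge f-\theta$ for all $t\ge2$. The relevant conditions (3) are then unchanged. This proves the claim when $\tau_2\le\tau_1$.

Suppose that $\tau_1<\tau_2$. Then $n>0$ and $F$ jumps inside $(2,\rho-1)$. Hence $L=1$ and $\rho>4$, with $F=F^+=\varphi$ on $(2,\rho-2)$ and $F=F^-$ on $(\rho-2,\rho-1)$. For $\tau\in[\tau_1,\tau_2]$, we have $\tau+F^-\le\theta\le\tau+F^+$. The relevant conditions (2) with $h=2$ are again unchanged. The remaining relevant conditions become
$$\alpha\le(\rho-2)\zeta+\min\{\zeta,\ \tau+F^-\},\qquad \bar\alpha\le2\zeta+m\min\{\zeta,\ n-\tau+y_0-F^+\}.$$
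The first kind holds at $\tau_2$, and the second kind holds at $\tau_1$. They are therefore equivalent, respectively, to
$$\tau\ge n-F^--\operatorname{len}(e),\qquad \tau\le\operatorname{len}(e')/m-F^+ .$$
Here $e:\rho-1\to\rho-2$ and $e':2\to\rho-2$ are the arcs of the two rows. The compound arc made from $e$ and $e'$ says exactly that this lower bound is at most this upper bound. All lower bounds are at most $\tau_2$, and all upper bounds are at least $\tau_1$. The claim follows, and we fix such a $\tau$.

*Step 3: Construct the profiles.* Add to $\mu$ auxiliary mass $\tau$ at level $\rho$ and $n-\tau$ at level $0$. List the resulting levels as a nonincreasing function $q$ on $[0,y_0+n]=[0,f+v_j]$. Index the mass of age $L$ at $j$ by $p\in[0,f]$, and give it the level
$$s(p)=\begin{cases}\min\{q(p)+1,\ \rho\},&p<\theta',\\ \min\{q(p)+1,\ \rho-1\},&\theta'<p<\theta,\\ \max\{q(p+v_j)-1,\ 1\},&p>\theta .\end{cases}$$
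The sources used are disjoint, and each level is within $1$ of its source. At least $f-n=z_j$ of the source mass belongs to $\mu$. Let exactly $z_j$ of it continue from the root, and create the remaining mass $n$ by start-ups.

Place the other start-up mass $\lambda$ at level $\rho$ if the term $w_j$ occurs, at level $1$ if a term $-w_{k'}$ occurs, and at level $\rho-1$ otherwise. By construction, the term $w_j$ excludes all terms $w_k-w_{k'}$ and $-w_{k'}$. A term $-w_{k'}$ excludes the terms $w_j$ and $w_k$.

At a child with $c_k>0$, keep the mass $\lambda$ and the indices $p<r_k$. Raise their levels by $1$, up to $\rho$, and place start-ups at $\rho$. At every other child $k'$, keep the mass $\lambda$ and the indices $p>v_{k'}$. Lower their levels by $1$, and place start-ups at $0$. This is possible because all levels at $j$ are at least $1$. Let $w^*\in X$ be the resulting vector.

*Step 4: Compare each term.* Define
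$$I(s,\zeta)=\int_0^\zeta\min\{q(p),s\}\,dp=\int_0^s\min\{\zeta,\ \tau+F(t)\}\,dt,$$
$$J(\zeta)=\int_\zeta^f\max\{q(p+v_j)-2,\,0\}\,dp=(\rho-2)(f-\zeta)-\int_2^\rho\min\{f-\zeta,\ n-\tau+y_0-F(t)\}\,dt .$$
Using (9) and the properties of $\theta'$, the terms have the following values at $w^*$.

| Term | Value at $w^*$ |
|---|---|
| $w_j$ | $y_j+(\rho-1)\lambda+I(\rho-1,f)$ |
| $w_j-w_{k'}$ | $y_j+I(\rho-1,v_{k'})$ |
| $w_k$ | $2y_k+(\rho-2)(u_k+\lambda)+I(\rho-2,r_k)$ |
| $-w_{k'}$ | $-J(v_{k'})$ |
| $w_k-w_{k'}$ | $2y_k+(\rho-2)u_k+I(\rho-2,\zeta_1)-J(\zeta_2)$ |

Here $\zeta_1=\min\{r_k,v_{k'}\}$ and $\zeta_2=\max\{r_k,v_{k'}\}$. In the second line, mass kept at $k'$ contributes $1$ per unit. In the last line, mass kept at both children has level in $[1,\rho-1]$ at $j$ and contributes $2$ per unit.

For the first three terms, the $\tau$-versions of (2) for R1, R2 and R3 say that the value at $w$ is at most the value at $w^*$. For the fourth term, the $\tau$-version of (3) for R3 says the same, since there $\bar\alpha=(\rho-2)r_{k'}-w_{k'}$.

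For the last term, if $J(\zeta_2)=0$, use (2) for R4 with $\zeta=\zeta_1$. Otherwise $q>2$ on $[0,\zeta_1]$. Since $K$ has no point in $(2,\rho-2)$, this gives $I(\rho-2,\zeta_1)=(\rho-2)\zeta_1$. Now use (3) for R4, with $k$ and $k'$ exchanged and $\zeta=\min\{r_{k'},v_k\}=f-\zeta_2$. Its $\tau$-version rearranges to
$$w_k-w_{k'}\le2y_k+(\rho-2)(u_k+\zeta_1)-J(\zeta_2),$$
as required.

By (9), every condition used is relevant. Summing over the terms gives $c\cdot w\le c\cdot w^*$. ∎

### B.3 Proof for Proposition 2

Give the root the children $1,2,3,4$. Nodes $1$ and $2$ have one child each. Node $3$ has children $5,6$, and node $4$ has children $7,8$. The tree has six scenarios.

Consider the face on which $u=0$, the nodes $0,3,4,5,7$ are online, and the children of $1$ and $2$ are offline. Maximize
$$[w_1+3(1-y_1)]+[\bar w_2+2(1-y_2)]+[w_5-w_6+y_6]+[\bar w_7-\bar w_8+2y_8].$$
For root level $s$, with $\bar s=\rho-s$, the four brackets have the optimal values
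$$\max\{3,\min\{s+1,\rho\}\},\quad \max\{2,\min\{\bar s+1,\rho\}\},\quad \max\{3,\min\{s+2,\rho\}\},\quad \max\{4,\min\{\bar s+2,\rho\}\}.$$
Their nonzero slopes are $+1$ on $(2,\rho-1)$, $-1$ on $(1,\rho-1)$, $+1$ on $(1,\rho-2)$, and $-1$ on $(2,\rho-2)$. These cancel, so every $s$ is optimal. Choosing the levels at nodes $3$ and $4$ in the interior of their optimal ranges gives the following blocks.

| Range of $s$ | Offline among $1,2,6,8$ | Blocks |
|---|---|---|
| $(0,1)$ | $1,8$ | $\{0\}$, $\{4\}$, $\{3,5,6\}$ |
| $(1,2)$ | $1,6,8$ | $\{0,2,3,5\}$ |
| $(2,\rho-2)$ | $6,8$ | $\{0,1,2,3,4,5,7\}$ |
| $(\rho-2,\rho-1)$ | $6$ | $\{0,1,2\}$ |
| $(\rho-1,\rho)$ | $2,6$ | $\{3\}$, $\{4,7,8\}$ |

By Lemma 2, every description contains an inequality with
$$c'_1=-c'_2=c'_5=-c'_6=-c'_7=c'_8\ne0.$$
No scenario contains two of these six nodes. ∎

## Appendix C Proofs for Multi-period Trees

### C.1 Proof for Theorem 2

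Fix $\sigma$ and put $E_i=\max\{e_i,0\}$. By (1b), $E_i\le y_i$. Throughout, $j$ denotes a child of $i$. A long path $\pi$ from $i$ through $j$, with remainder $\pi'$, satisfies
$$b(\pi)=e_i-z_j+b(\pi'). \tag{10}$$

*Validity.* At a point of $P$, the ramp constraint gives $E_i+E_j\le1$. We claim that $b(\pi)\le E_iz_i$ for every admitted path from $i$, and that $b(\pi)\le E_if_i$ if the path is long.

For a one-node path, this is immediate. For a long path, $L\ge2$, and (10) and induction give $b(\pi)\le E_i-z_j+E_jz_j$. This is at most $E_i$. It is at most $0$ if $i$ is offline. It is also at most $0$ if $i$ is online with $f_i=0$, because then $z_j=1$. Since $f_i\le z_i$, the claim follows.

Inequality (6) now follows from $E_i+E_jz_j\le y_i$. When $L=3$, both $f_i$ and $f_j$ are at most $z_i$, so $E_if_i+E_jf_j\le z_i$. This gives (7).

*Sufficiency.* Take a point that satisfies the stated inequalities. Let $A_i$ be the maximum of $0$ and the values $b(\pi)$ over admitted long paths from $i$. Put
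$$B_i=\max\{A_i,\ e_i-u_i\},\qquad N_i=E_i-B_i .$$
If $B_i>0$, it equals $b(\pi)$ for some admitted path from $i$.

By (6) and (10), a long path from $i$ through $j$ has $b(\pi)\le v_j\le f_i$. Hence $A_i\le f_i$ and $B_i\le z_i$. Using $B_j\le z_j$ in (10) gives $B_i\le E_i$, and so $0\le N_i\le u_i$. We also have
$$E_i+B_j\le y_i, \tag{11a}$$
$$E_i-A_i+B_j\le z_j\qquad\text{if }L\ge2\text{ and }B_j>0, \tag{11b}$$
$$N_i+B_j\le z_j\qquad\text{if }L\ge2, \tag{11c}$$
$$A_i+A_j\le z_i\qquad\text{if }L=3. \tag{11d}$$
Here (11a) follows from (6), or from the bounds above if one summand is zero. Inequality (11b) follows from (10), or from $B_j\le z_j$ if $E_i=0$. It implies (11c) when $B_j>0$; otherwise use $N_i\le u_i\le z_j$.

For (11d), note that $f_j=z_j-u_i=z_i-v_j$ when $L=3$. The inequality is clear if one summand is zero. If the path attaining $A_i$ passes through $j$, then $A_i\le v_j$ and $A_j\le f_j$. In the remaining case, it is (7).

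We now *mark* mass $E_i$ at node $i$. Of this, $N_i$ lies in the start-up mass $u_i$, and $B_i$ lies in the remaining mass $z_i$. When $L=3$, split $B_j$ into mass $o_j$ of age $3$ and mass $d_j$ of age $2$ by
$$o_j=\max\{A_j,\ B_j+N_i-u_i\},\qquad d_j=B_j-o_j ,$$
with $o_0=B_0$ and $d_0=0$. Then $0\le d_j\le u_i-N_i$, and $o_j\le f_j$ by (11c). So the marks fit into their age classes.

Since $\rho\le2$, at most one value of $\sigma$ gives $E_i>0$ at a given node. Use the marks for that value, and assign levels as follows:

- If $w_i>y_i$, put the marked mass at $\rho$ and the rest at $1$.
- If $\bar w_i>y_i$, put the marked mass at $0$ and the rest at $\rho-1$.
- Otherwise, put all mass at $w_i/y_i\in[\rho-1,1]$.

The first moment is $w_i$ in each case. The only forbidden move is between levels $0$ and $\rho$. It can arise only when $i$ and $j$ have marks for the same $\sigma$. On such an edge, delete marked mass first. We must check that the marked continuing mass at $j$ can come from unmarked survivors.

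If $L=1$, the unmarked survivors have mass $\min\{z_j,\ y_i-E_i\}$. If $L=2$, they have mass $\min\{z_j-N_i,\ y_i-E_i\}$. In both cases this is at least $B_j$, by (11a), (11c) and $B_j\le z_j$.

If $L=3$, the condition for age $2$ at $j$ is $d_j\le u_i-N_i$, which holds. The condition for age $3$ is
$$o_j\le\min\{f_j-d_i,\ z_i-B_i\}.$$
We may assume $o_j>0$. Suppose first that $o_j=B_j+N_i-u_i$. Then $o_j+B_i\le z_i$ by (11a). Also $o_j+d_i\le f_j$, by (11b) and $d_i\le B_i-A_i$.

Otherwise, $o_j=A_j>B_j+N_i-u_i$. This forces $N_i<u_i$, and hence $B_i=A_i$ and $d_i=0$. The condition then follows from $A_j\le f_j$ and (11d). Lemma 1 completes the proof. ∎

### C.2 Proof for Theorem 3

For a point of $Q_0$, consider the following system, for all nodes $i$ and all ordered adjacent pairs $(i,j)$:
$$p_i,\xi_i,q_i\in[0,y_i],\qquad p_i+\xi_i+q_i=w_i,\qquad \xi_i\le p_j+d_{ij},\qquad q_i\le\xi_j+d_{ij}. \tag{12}$$

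*System (12) is solvable exactly when (8) holds.* Given $\xi$ with $0\le\xi_i\le y_i$, the inequalities restrict $p_i$ and $q_i$ to the nonempty intervals
$$\Big[\max\big\{0,\ \max_j(\xi_j-d_{ji})\big\},\ y_i\Big],\qquad \Big[0,\ \min\big\{y_i,\ \min_j(\xi_j+d_{ij})\big\}\Big].$$
We need $w_i-\xi_i$ to lie in the sum of these intervals. Together with the bounds on $\xi_i$, this says exactly that
$$\operatorname{lo}(S)\le\sum_{i\in S}\xi_i\le\operatorname{up}(S)$$
for all nodes and edges $S$ and all choices of forms.

In the variables $(-1)^{t(i)}\xi_i$, these are difference constraints on the tree together with one extra vertex for the node bounds. A simple cycle either traverses one tree edge in both directions or closes a tree path through the extra vertex. The conditions that these cycles have nonnegative length are (8b) and (8a).

*System (12) is solvable exactly on $\operatorname{conv}(P)$.* At a point of $P$, let $p_i,\xi_i,q_i$ be the lengths of the intersections of $[0,w_i]$ with $[0,1]$, $[1,2]$ and $[2,3]$. These satisfy (12), so (8) is valid.

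Conversely, take a solution and sort each triple in nonincreasing order. This preserves (12). Indeed, the middle entry at $i$ is at most the old $\max\{\xi_i,q_i\}$, and hence at most the largest entry at $j$ plus $d_{ij}$. The smallest entry at $i$ is at most the old $\min\{\xi_i,q_i\}$, and hence at most the middle entry at $j$ plus $d_{ij}$.

Let $\mu_i$ put masses $y_i-p_i$, $p_i-\xi_i$, $\xi_i-q_i$ and $q_i$ at levels $0,1,2,3$. For a child $j$ of $i$, we need to match mass $z_j$ between $\mu_i$ and $\mu_j$, moving levels by at most $1$. By the max-flow min-cut theorem, it suffices that
$$\mu_i(X)+\mu_j(Y)\le y_i+y_j-z_j$$
whenever each level in $X$ differs by at least $2$ from each level in $Y$. This is clear if $X$ or $Y$ is empty. The maximal remaining pairs are $(\{2,3\},\{0\})$, $(\{3\},\{0,1\})$ and their reversals. They give exactly the last two inequalities of (12), for both orders of $i$ and $j$. Lemma 1 now applies. ∎

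### C.3 Proof for Proposition 3

Each construction has an offline root followed by a path $1,2,\dots$, called the *spine*. Spine node $i$ has weight $c_i=(-1)^i$. We define a face by setting $y_0=0$, allowing start-ups only at designated spine nodes, and imposing one of the following on edges $(i,j)$ with $i\ne0$:

- A *kept* edge has $v_j=0$.
- A *cut* edge has $\sum_{a\in W_L(j)}u_a=y_j$.

Edges are kept unless stated otherwise. The *run* from a start-up node $a$ is the connected set of online nodes that begins at $a$. It crosses every kept edge that it reaches. It crosses a cut edge $(i,j)$ that it reaches exactly when $t(j)-t(a)\le L-1$.

Let $\gamma_a$ be the largest objective value of a run from $a$, and subtract $\sum_a\gamma_au_a$ from the objective. Every schedule in the face is a union of separate runs. Hence an optimal run from any designated node, with all other nodes offline, is a maximizer.

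To put all leaves in the same period, extend them by kept paths of weight zero. On these paths we copy the parent's level, which does not affect the arguments.

A *zigzag at $\omega$* gives level $\omega$ to nodes of weight $-1$ and level $\omega+1$ to nodes of weight $+1$. Two adjacent nodes of opposite weights contribute at most $1$, and a zigzag attains this bound. In each case below, we link $N$ pairwise incomparable nodes to the spine by a connected family of two-node blocks. Lemma 2 then gives an inequality with nonzero coefficients at all $N$ nodes.

*(a) $\rho>2$ and $L\ge2$.* Let $n=LN$, and take spine nodes $1,\dots,2n+1$. Continue the spine by a tail of two nodes with weights $0$ and $1$. At each $g\in\{2L,4L,\dots,2n\}$, attach a leaf of weight $-1$ by a cut edge. Allow start-ups at $1$, $2$ and these nodes $g$.

The run from $1$ contains none of these leaves. It splits into the pairs $\{1,2\},\dots,\{2n-1,2n\}$ and the set formed by $2n+1$ and the tail. That set contributes at most $2$. All bounds are attained by a zigzag on the spine with $0<\omega<\rho-2$, with the tail at $\omega+1,\omega+2$. So the pairs are blocks.

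The run from $2$ also contains none of the leaves. It splits into $\{2,3\},\dots,\{2n,2n+1\}$ and the tail, which contributes at most $\rho$. Take $\rho-2<\omega<\rho-1$, and let the tail rise linearly to $\rho$. Its edges are slack, so these pairs are blocks.

The run from $g$ contains its own leaf and no other. Pair $g$ with that leaf, and treat the rest as in the run from $1$. This makes $g$ and its leaf a block. All $N$ leaves are now linked.

*(b) $\rho>2$, $\rho\ne3$ and $L=1$.* Put $k=\lceil\rho\rceil-1$. The assumptions give
$$0<\rho-k<k-1<\rho-1 .$$
Take spine nodes $1,\dots,2N+1$, followed by a tail of $k$ nodes whose last node has weight $+1$. At each even spine node, attach an *arm*, which is a path of $k$ nodes whose last node has weight $-1$. The other tail and arm nodes have weight zero.

At each odd spine node, attach a leaf of weight $+1$. Its edge is neither kept nor cut, and the objective subtracts $k$ if this leaf is online. Allow start-ups at $1$ and $2$.

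Two adjacent spine nodes, with their arm and leaf, contribute at most $1$. If the leaf is offline, this follows by pairing the spine nodes. If it is online, pair the odd node with its leaf and the even node with the end of its arm, which gives $1+k-k$.

Node $2N+1$, with its leaf and the tail, contributes at most $\max\{k,\ 1+\rho-k\}=k$. Thus the runs from $1$ and $2$ have values at most $N+k$ and $N+\rho$. The following schedules attain these bounds, each with a zigzag at $\omega$ on the spine.

- *Start at $1$, with $0<\omega<\rho-k$.* The leaves are offline, the arms descend linearly to $0$, and the tail rises by $1$ per period. The arm edges are slack because $\omega+1<k$. The pairs $\{1,2\},\dots,\{2N-1,2N\}$ are blocks.
- *Start at $2$, with $\rho-k<\omega<k-1$.* The leaves are offline, the arms descend linearly to $0$, and the tail rises linearly to $\rho$. All arm and tail edges are slack. The pairs $\{2,3\},\dots,\{2N,2N+1\}$ are blocks.
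- *Start at $2$, with $k-1<\omega<\rho-1$.* The leaves in the run are at level $\omega+1$. The arms descend by $1$ per period to $\omega+1-k>0$, and the tail rises linearly to $\rho$ with slack edges. Each odd node with its leaf is a block, as is each even node with its arm.

The $N$ leaves at $3,5,\dots,2N+1$ are now linked.

*(c) $\rho>1$ and $L\ge4$.* Take spine nodes $1,\dots,3N+L+2$. Cut the spine edges that leave nodes congruent to $L+2$ modulo $3$. For $r=0,\dots,N$, allow start-ups at $3r+1$ and $3r+2$.

Both runs end on the spine at $3r+L+2$, so they contain $L+2$ and $L+1$ spine nodes, respectively. Let $a_r$ be the start for which this number is even, and let $g_r$ be the other. Thus $g_r=3r+2$ for even $L$, and $g_r=3r+1$ for odd $L$.

Let $h$ be the largest odd integer less than $L$. At each $g_r$, attach an arm of $h$ nodes, and cut only its last edge. Let the weights continue to alternate along the arms.

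A run from $a$ through $g_r$ contains the whole arm exactly when $g_r-a\le L-1-h$. For even $L$, this means $a=g_r$. For odd $L$, it also permits $a=3r$, which is not a designated start. Every other run through $g_r$ therefore contains an even number, $h-1$, of the arm's nodes.

It follows that each run has a perfect matching. In the run from $a_r$, match consecutive nodes along the spine and within each arm. In the run from $g_r$, first match $g_r$ with the first node of its arm, and then proceed in the same way. A zigzag with $0<\omega<\rho-1$ is optimal, so all matched pairs are blocks.

The run from $a_r$ has at least six spine nodes. Hence $\{i,i+1\}$ is a block for $i=a_r,\ a_r+2,\ a_r+4$. Since $a_r=a_0+3r$, these values of $i$ include every integer from $a_0+2$ to $a_N+2$. The first nodes of the arms at $g_1,\dots,g_N$ are therefore linked, which completes the proof. ∎
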